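\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\Cp}{\overline{\mathbb{C}}_{+}}
\newcommand{\Ring}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{When does one linear time-invariant protocol synchronize all
strongly coupled networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}
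\maketitle

\begin{abstract}
Identical continuous-time linear systems, unstable but stabilizable and
detectable, are coupled through their relative outputs. We determine
exactly when one finite-dimensional linear time-invariant protocol, run by
every system, synchronizes all directed networks of all sizes whose
coupling strength is at least a given $\delta>0$. For networks that vary
arbitrarily fast within a bounded family, strength means the worst-case
rate of scalar consensus. A protocol then exists if and only if some
constant combination of the outputs makes the system detectable, right
invertible, minimum phase, and of relative degree one. In particular,
under state coupling a multiple of the LQR gain works for any number of
systems and with no dwell time. For fixed networks the exact condition is
strictly weaker; it bounds an average of the orders of the zeros of the
system. We also find the least number of signals that the protocols must
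exchange when these conditions fail. For fixed networks that number is
given in closed form if the system has no imaginary zeros.
\end{abstract}

\section{Introduction}

Whoever designs a coupling law for an array of systems usually knows the
individual system well and the network poorly. Tuna \cite{tuna08} showed
that very little needs to be known about the latter. For a stabilizable
pair $(A,\,B)$, a gain computed from a Riccati equation synchronizes every
fixed directed network, of any size, whose nonzero coupling eigenvalues
have real parts at most $-\delta$. This requires the whole relative state
to be measured. The dual result in \cite{tuna08} allows a partial
measurement, but requires the whole state to be actuated.

Two restrictions thus remain. The first concerns the system, of which one
can in general neither measure nor actuate the whole state. Observer-based
protocols recover the guarantee if they exchange signals of their own over
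the network \cite{li10}. Without such an exchange, low-gain designs handle
systems that have no exponentially unstable mode \cite{seo09}, and static
gains have been studied when the network may be chosen \cite{xia15}. For
coupling eigenvalues in a bounded set, \cite{stoorvogel17} gives
solvability conditions that are exact for single-input systems and
sufficient for multi-input systems. Adaptive protocols dispense with
$\delta$; those that exchange no signals have been built for state
coupling \cite{li15} and for minimum-phase systems of relative degree one
\cite{stoorvogel26}. The second restriction is that the network is fixed.
Time-varying networks are well understood for integrators \cite{moreau04}
and, with exchanged signals, for systems without exponentially unstable
modes \cite{scardovi09}. For state-coupled systems, arbitrary switching is
treated in the single-input case by a common quadratic Lyapunov function
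in \cite{valcher17}, and jointly connected leader-following networks are
treated in \cite{chen26}.

Here we remove both restrictions and ask for which triples $(A,\,B,\,C)$
the guarantee of \cite{tuna08} can be had from a linear time-invariant
(LTI) protocol of any order. We measure the strength of a time-varying
network by the worst-case rate at which integrators would reach consensus
on it. On a fixed network this is the measure used in \cite{tuna08}.
Theorem~\ref{thm:main} answers the question for time-varying networks. It
implies that both gains of \cite{tuna08}, enlarged by a factor that depends
only on the system, tolerate arbitrary switching among directed networks
of arbitrary size. Theorem~\ref{thm:fixed} answers the question for fixed
networks. The two answers differ, already for a system of order three.
Theorem~\ref{thm:signals} counts the signals that must be exchanged when
the answer is negative.

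Our constructions use classical tools: high-gain feedback of minimum-phase
systems, squaring down \cite{saberi88}, the norm of Rota and Strang
\cite{rota60}, and root-locus asymptotics. For fixed symmetric networks
our question is the infinite gain margin problem; see
\cite{khargonekar85,maeda86,tannenbaum86}. When the unstable eigenvalues
are simple, its answer in terms of blocking zeros belongs to that
literature, and we make no claim to it. Two further steps make our
conditions exact for all multivariable systems. Lemma~\ref{lem:simple}
builds a time-varying network on which copies of a system sustain one
another's deviations forever. Lemma~\ref{lem:poly} reduces protocol design
for fixed networks to divisibility conditions on the coefficients of one
polynomial.

Sections~\ref{sec:notation} and~\ref{sec:problem} set up the problem.
Time-varying networks are the subject of Section~\ref{sec:main}, fixed
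networks of Section~\ref{sec:fixed}, and exchanged signals of
Section~\ref{sec:signals}.

\section{Notation and definitions}\label{sec:notation}

Write $\Cp:=\{s\in\Complex:\re s\geq 0\}\cup\{\infty\}$. Its {\em boundary}
consists of the imaginary axis and $\infty$. A polynomial is {\em Hurwitz}
if it has no root with $\re s\geq 0$, and a matrix is Hurwitz if its
characteristic polynomial is. The real rational functions without poles in
$\Cp$ form a principal ideal domain $\Ring$. The order of the zero of $f$
at $s$ is $\ord_{s}f$, negative in the case of a pole. In $\Ring$, $f$
divides $g$ iff $\ord_{s}f\leq\ord_{s}g$ on $\Cp$. Hence the {\em units}
are the elements with no zero in $\Cp$. A square matrix over $\Ring$ is
{\em unimodular} if its determinant is a unit.

Consider a system $\dot\xi=F\xi+Gz$, $y=H\xi$ with $HG$ square. Its {\em
zero polynomial} is
\begin{equation}\label{eqn:zero}
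\det\begin{bmatrix}sI-F&G\\-H&0\end{bmatrix}
=\det(sI-F)\,\det\big(H(sI-F)^{-1}G\big)\,.
\end{equation}
If $HG$ is nonsingular, we can complete $y$ to a coordinate system by
$\eta=R\xi$ with $RG=0$. Then
\begin{equation}\label{eqn:normal}
\dot y=F_{11}y+F_{12}\eta+HGz\,,\qquad\dot\eta=F_{21}y+F_{22}\eta\,,
\end{equation}
and the zero polynomial equals $\det(HG)\det(sI-F_{22})$.

A {\em coupling matrix} $\Gamma=[\gamma_{ij}]\in\Real^{p\times p}$,
$p\geq2$, has nonnegative off-diagonal entries and zero row sums. Its graph
has an arc from $i$ to $j$ when $\gamma_{ij}>0$. As in \cite{tuna08},
$\Gamma$ is {\em connected} if some node can be reached from all the
others. In that case zero is a simple eigenvalue, and the largest real
part of the other eigenvalues, written $\re\lambda_{2}(\Gamma)$, is
negative.

A {\em family} $\G$ is a nonempty bounded set of coupling matrices of a
common size $p$. A {\em switching} of $\G$ is any measurable map
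$\Gamma:[0,\,\infty)\to\G$. For $v\in\Real^{p}$ put
$\osc v:=\max_{i}v_{i}-\min_{i}v_{i}$. The {\em strength} of $\G$ is the
supremum of the numbers $\varepsilon$ for which there is an $M$ such that
\[
\osc v(t)\leq Me^{-\varepsilon t}\osc v(0)\qquad(t\geq0)
\]
for all switchings and all solutions of $\dot v=\Gamma(t)v$. The strength
of a single connected matrix is $-\re\lambda_{2}(\Gamma)$. Every finite
family of connected matrices has positive strength.\footnote{This is known
from consensus theory, cf.\ \cite{moreau04}. The Appendix contains a short
proof.}

\section{Problem statement}\label{sec:problem}

\subsection{Systems under study}
The array consists of the systems
\begin{equation}\label{eqn:system}
\dot x_{i}=Ax_{i}+Bu_{i}\,,\quad y_{i}=Cx_{i}\,,\quad
z_{i}=\sum_{j=1}^{p}\gamma_{ij}(t)(y_{j}-y_{i})\,,\quad i=1,\,\ldots,\,p
\end{equation}
with $x_{i}\in\Real^{n}$, $u_{i}\in\Real^{m}$, and $y_{i}\in\Real^{q}$.
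System $i$ measures $z_{i}$ and nothing else. A {\em protocol} is a real
LTI system of finite order, possibly zero,
\begin{equation}\label{eqn:protocol}
\dot w_{i}=A_{c}w_{i}+B_{c}z_{i}\,,\qquad u_{i}=C_{c}w_{i}+D_{c}z_{i}\,,
\end{equation}
which is the same for all $i$. With $\xi_{i}:=(x_{i},\,w_{i})$ the closed
loop reads
\begin{equation}\label{eqn:loop}
\dot\xi_{i}=F\xi_{i}+GH\sum_{j=1}^{p}\gamma_{ij}(t)(\xi_{j}-\xi_{i})
\end{equation}
where
\begin{equation}\label{eqn:FGH}
F=\begin{bmatrix}A&BC_{c}\\0&A_{c}\end{bmatrix},\qquad
G=\begin{bmatrix}BD_{c}\\B_{c}\end{bmatrix},\qquad
H=\begin{bmatrix}C&0\end{bmatrix}.
\end{equation}
The protocol, or more generally a triple $(F,\,G,\,H)$, {\em synchronizes}
$\G$ if $\xi_{i}(t)-\xi_{j}(t)\to0$ for all $i,\,j$, all switchings of
$\G$, and all initial conditions of \eqref{eqn:loop}. For a single
connected $\Gamma$ this happens iff $F-\lambda GH$ is Hurwitz for every
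nonzero eigenvalue $-\lambda$ of $\Gamma$ \cite{fax04,tuna08}.

\subsection{Assumptions made}
The following stand throughout.

\smallskip
{\bf (A1)} Pair $(A,\,B)$ is stabilizable and pair $(C,\,A)$ is detectable.

{\bf (A2)} Matrix $A$ is not Hurwitz.
\smallskip

\noindent Neither costs generality. Without (A1), $F-\lambda GH$ is never
Hurwitz. Without (A2), the protocol $u_{i}=0$ synchronizes everything.

\subsection{Objectives}
Let $\delta>0$ be given. No upper bound on $p$ or on the weights
$\gamma_{ij}$ is known to the designer.

\smallskip
{\bf (O1)} Decide whether one protocol synchronizes all families of
strength at least $\delta$, and construct it if so.

{\bf (O2)} Do the same for all fixed connected $\Gamma$ with
$-\re\lambda_{2}(\Gamma)\geq\delta$.

{\bf (O3)} Where no protocol exists, find how many signals the systems have
to exchange to make up for it.

\section{Main result}\label{sec:main}

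The answers compare two sets of numbers. For finite $s\in\Cp$ define
\[
\mu(s):=\dim\ker(sI-A)\,,\qquad
\Y(s):=\{Cx:x\in\Complex^{n},\ (sI-A)x\in\im B\}\,,
\]
and put $\mu(\infty):=0$ and $\Y(\infty):=\im CB\subset\Complex^{q}$. Let
$\rho(s):=\dim\Y(s)$ and
\[
\mu:=\max_{s\in\Cp}\mu(s)\geq1\,,\qquad\rho:=\min_{s\in\Cp}\rho(s)\,.
\]
By stabilizability $[sI-A\ \ B]$ is onto for finite $s\in\Cp$. Hence, for
any matrix $W$ with $q$ columns,
\begin{equation}\label{eqn:rank}
\rank\begin{bmatrix}sI-A&B\\WC&0\end{bmatrix}=n+\dim W\Y(s)\,.
\end{equation}

We need the Smith--McMillan form over $\Ring$ \cite{vidyasagar85,kailath80}.
Let $T(s):=C(sI-A)^{-1}B$ have normal rank $r$. Then $T=U\Lambda V$ with $U$
and $V$ unimodular. The only nonzero entries of $\Lambda$ are its first $r$
diagonal entries $\varphi_{i}/\psi_{i}$. Here
$\varphi_{i},\,\psi_{i}\in\Ring$ are coprime, $\varphi_{i}$ divides
$\varphi_{i+1}$, and $\psi_{i+1}$ divides $\psi_{i}$. Under (A1) the
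following properties are standard.
\begin{enumerate}
\item[(S1)] The product $\psi_{1}\cdots\psi_{r}$ equals
$\det(sI-A)/(s+1)^{n}$ up to a unit. The same relation holds between the
determinant of the denominator in any coprime factorization of a proper
rational matrix and any stabilizable and detectable realization of that
matrix.
\item[(S2)] Exactly $\mu(s)$ of the $\psi_{i}$ vanish at $s\in\Cp$. In
particular $\mu\leq r$.
\item[(S3)] Exactly $\rho(s)$ of the $\varphi_{i}$ are nonzero at a finite
$s\in\Cp$. All of them vanish at $\infty$, and exactly $\rho(\infty)$ do so
to first order.
\end{enumerate}

The first lemma says that a high gain works on networks of any size.

\begin{lemma}\label{lem:high}
Let $(F,\,G,\,H)$ have a Hurwitz zero polynomial, and let $HG$ be symmetric
positive definite. There exist $\kappa,\,\varepsilon>0$ with the following
property. For all $\delta>0$ and $k\geq\kappa/\delta$, the triple
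$(F,\,kG,\,H)$ synchronizes every family of strength at least $\delta$, and
$\xi_{i}(t)-\xi_{j}(t)=O(e^{-\varepsilon t})$.
\end{lemma}

\begin{proof}
Let $\G$ be such a family. For $v\in\Real^{p}$ define
\[
\|v\|:=\sup\ e^{\delta t/2}\osc\big(\Phi(t,\,0)v\big)
\]
where the supremum is over $t\geq0$ and the transition matrices $\Phi$ of
all switchings. This is a finite seminorm, and $\|v\|\geq\osc v$.
Switchings can be concatenated and rescaled in time. Therefore, for every
$\theta>0$, the transition matrix $\Phi_{\theta}$ of
$\dot v=\theta\Gamma(t)v$ satisfies
\begin{equation}\label{eqn:contract}
\|\Phi_{\theta}(t,\,\tau)v\|\leq e^{-\theta\delta(t-\tau)/2}\|v\|
\qquad(t\geq\tau)\,.
\end{equation}
For a matrix $Z$ with $p$ rows let $\|Z\|$ be the largest seminorm of its
columns. Then $\|ZL^{T}\|\leq|L|\,\|Z\|$, where $|L|$ is the largest
absolute row sum of $L$.

After an orthogonal change of the input and output coordinates,
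$HG=\diag(m_{l})$ with $m_{l}>0$. Use the coordinates \eqref{eqn:normal},
and let $Y$ and $Z$ have rows $y_{i}^{T}$ and $\eta_{i}^{T}$. The network
obeys
\[
\dot Y=k\Gamma(t)Y\diag(m_{l})+YF_{11}^{T}+ZF_{12}^{T}\,,\qquad
\dot Z=YF_{21}^{T}+ZF_{22}^{T}\,.
\]
Since $F_{22}$ is Hurwitz, $|e^{F_{22}t}|\leq be^{-2\varepsilon t}$ for
some $b,\,\varepsilon>0$. Put $a:=\frac12k\delta\min_{l}m_{l}$. Choose
$\kappa$, depending only on the triple, so that $k\delta\geq\kappa$ implies
\begin{equation}\label{eqn:small}
a-\varepsilon>|F_{11}|+b\,|F_{12}|\,|F_{21}|/\varepsilon\,.
\end{equation}
Let $Y^{*}$ and $Z^{*}$ be the maxima of $e^{\varepsilon\tau}\|Y(\tau)\|$
and $e^{\varepsilon\tau}\|Z(\tau)\|$ over $[0,\,t]$. Variation of
constants, with \eqref{eqn:contract} applied to each column of $Y$, gives
\[
Y^{*}\leq\|Y(0)\|+\frac{|F_{11}|Y^{*}+|F_{12}|Z^{*}}{a-\varepsilon}\,,
\qquad
Z^{*}\leq b\|Z(0)\|+\frac{b|F_{21}|}{\varepsilon}\,Y^{*}\,.
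\]
By \eqref{eqn:small}, $Y^{*}$ and $Z^{*}$ are bounded independently of $t$.
\end{proof}

We now prove a converse for triples that cannot be decomposed. Given
$(F,\,G,\,H)$ with state space $\Real^{N}$ and with input and output space
$\Real^{\ell}$, call a pair of subspaces $\X\subset\Real^{N}$,
$\Y\subset\Real^{\ell}$ {\em invariant} if
\[
F\X\subset\X\,,\qquad G\Y\subset\X\,,\qquad H\X\subset\Y\,.
\]
The triple is {\em simple} if its only invariant pairs are $(0,\,0)$ and
$(\Real^{N},\,\Real^{\ell})$.

\begin{lemma}\label{lem:simple}
Let $(F,\,G,\,H)$ be simple with $N,\,\ell\geq1$. If it synchronizes every
family of strength at least $\delta$, then $HG$ is nonsingular and the zero
polynomial is Hurwitz.
\end{lemma}

\begin{proof}
The pairs $(0,\,\ker G)$ and $(\Real^{N},\,\im H)$ are invariant, and so is
the controllable subspace paired with $\Real^{\ell}$. Hence $G$ is
injective, $H$ is onto, and $(F,\,G)$ is controllable. If $\X$ is invariant
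under $F$ and $GH$, then $(\X,\,H\X)$ is an invariant pair, so $\X$ is $0$
or $\Real^{N}$. A fixed network of two systems shows that $F-\delta GH$ is
Hurwitz.

Consider trajectories of $\dot\xi=F\xi+Gz$, $y=H\xi$ on finite intervals,
with $\xi(0)=0$ and $z$ piecewise continuous. Call one {\em admissible} if
its interval splits into finitely many pieces, on each of which
\[
\text{either}\quad|y|\leq1\quad\text{or}\quad
z=-\lambda y\ \text{ for a constant }\lambda\geq\delta\,.
\]
Here $|y|$ is the Euclidean norm. Let $\R$ be the set of terminal states of
admissible trajectories. We claim that $\R$ is bounded. Suppose it is not.

{\em Step 1: the convex hull of $\R$ is $\Real^{N}$.} The set $\R$ is
symmetric. It is mapped into itself by $e^{\tau(F-\lambda GH)}$ for
$\tau\geq0$ and $\lambda\geq\delta$. The recession cone of its closed
convex hull is thus a nonzero subspace invariant under these maps, and
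hence under $F$ and $GH$. That subspace must be $\Real^{N}$. So the convex
hull of $\R$ is dense, and a dense convex set is the whole space.

{\em Step 2: periodic trajectories whose outputs surround the origin.}
Since $H$ is onto, there are finitely many admissible trajectories whose
terminal outputs have the ball $|y|\leq3$ in their convex hull. Prolong
each with $z=-\delta y$ until its state is very small. Then steer it to the
origin while keeping $|y|\leq1$, which controllability permits. Let each
rest at the origin up to a common time $t_{0}$, and repeat it with period
$t_{0}$.

Choose an integer $L$ such that each of these outputs changes by at most
$1$ over any time span $t_{0}/L$. Take the $L$ shifts of each trajectory by
multiples of $t_{0}/L$, and list all of them as $(\xi_{i},\,y_{i},\,z_{i})$,
$i=1,\,\ldots,\,p-1$. At every time $t$, each of the terminal outputs above
is within distance $1$ of some $y_{i}(t)$. Comparing support functions, we
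see that the convex hull of $y_{1}(t),\,\ldots,\,y_{p-1}(t)$ always
contains the ball $|y|\leq2$.

{\em Step 3: a network that produces them.} Add a system $p$ with
$\xi_{p}\equiv0$, and let row $p$ of $\Gamma(t)$ be zero. Let $i<p$. On a
piece where $z_{i}=-\lambda y_{i}$, put $\gamma_{ip}=\lambda$ and give node
$i$ no other arc. On the remaining pieces $|y_{i}|\leq1$. Let $b>0$ bound
all $|z_{i}+\delta y_{i}|$. By Step~2 there are convex weights
$\theta_{ij}(t)$ with
\[
y_{i}+b^{-1}(z_{i}+\delta y_{i})=\sum_{j<p}\theta_{ij}y_{j}\,.
\]
Taking the weights of least norm makes them measurable in $t$. Put
$\gamma_{ip}=\delta$ and $\gamma_{ij}=b\theta_{ij}$ for $j\neq i,\,p$.

In both cases $\sum_{j}\gamma_{ij}(y_{j}-y_{i})=z_{i}$. So the $\xi_{i}$
solve \eqref{eqn:loop}. They are periodic and not all equal, hence they do
not synchronize. The matrices $\Gamma(t)$ form a bounded family. In each of
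them row $p$ vanishes and $\gamma_{ip}\geq\delta$ for $i<p$. Therefore
$e^{\delta t}\max_{i}|v_{i}-v_{p}|$ is nonincreasing along
$\dot v=\Gamma v$ for every switching of that family, and its strength is
at least $\delta$. This contradiction proves that $\R$ is bounded.

{\em Step 4: consequences.} Let $HGa=0$. The input $z=a/\tau$ on
$[0,\,\tau]$ produces $y=O(\tau)$ and $\xi(\tau)=Ga+O(\tau)$. So $Ga$ lies
in the closure of $\R$, and so do all its multiples. Thus $Ga=0$ and $a=0$,
which shows that $HG$ is nonsingular.

By \eqref{eqn:normal}, every smooth $y$ with $y(0)=0$ and $|y|\leq1$ is now
the output of an admissible trajectory. Hence the states of
$\dot\eta=F_{22}\eta+F_{21}y$ reachable from zero by such inputs form a
bounded set. This means that $e^{F_{22}t}F_{21}$ is absolutely integrable
on $[0,\,\infty)$. The pair $(F_{22},\,F_{21})$ is controllable because
$(F,\,G)$ is. Therefore $F_{22}$ is Hurwitz.
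\end{proof}

We can now settle (O1).

\begin{theorem}\label{thm:main}
Under (A1) and (A2) the following are equivalent.
\begin{enumerate}
\item[(i)] For some $\delta>0$, one protocol synchronizes every family of
strength at least $\delta$.
\item[(ii)] There exist $\ell\geq1$ and $W\in\Real^{\ell\times q}$ such
that $(WC,\,A)$ is detectable, $\rank WCB=\ell$, and
\[
\rank\begin{bmatrix}sI-A&B\\WC&0\end{bmatrix}=n+\ell
\qquad\text{whenever }\re s\geq0\,.
\]
\end{enumerate}
If they hold, there is a matrix $K$ over $\Ring$ such that, for every
$\delta>0$, a protocol with transfer matrix $\delta^{-1}K$ synchronizes
every family of strength at least $\delta$. The convergence is exponential,
at a rate that does not depend on the family.
\end{theorem}

By \eqref{eqn:rank}, the two rank conditions together say that
\begin{equation}\label{eqn:onto}
W\Y(s)=\Complex^{\ell}\qquad\text{for all }s\in\Cp\,.
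\end{equation}

\begin{proof}
Assume (ii). By (S3), applied to $(A,\,B,\,WC)$, the Smith--McMillan form of
$WT$ can be written as
\[
WT=\tilde U\Big[\diag\Big(\frac{1}{(s+1)\tilde\psi_{i}}\Big)\ \ \ 0\Big]
\tilde V\,.
\]
Define the matrix over $\Ring$
\[
K_{1}:=\tilde V^{-1}\begin{bmatrix}I_{\ell}\\0\end{bmatrix}
\diag\big(\tilde\psi_{i}(\infty)\big)\,\tilde U(\infty)^{-1}\,.
\]
Take a minimal realization of $K_{1}$; its state matrix $A_{c}$ is Hurwitz.
Let $(F,\,G_{1},\,H_{1})$ be its cascade with $(A,\,B,\,WC)$. Then
$H_{1}G_{1}=\lim_{s\to\infty}sWTK_{1}=I_{\ell}$. By \eqref{eqn:zero}, the
zero polynomial of the cascade is a nonzero constant times
\[
\frac{\det(sI-A_{c})\,\det(sI-A)\,\det\tilde U}
{(s+1)^{\ell}\,\tilde\psi_{1}\cdots\tilde\psi_{\ell}}\,,
\]
which is Hurwitz by (S1). The protocol $u_{i}=kK_{1}Wz_{i}$ yields
\eqref{eqn:loop} with $GH=kG_{1}H_{1}$. Lemma~\ref{lem:high} gives (i) and
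the final assertions, with $K=\kappa K_{1}W$.

Assume (i), and let $(F,\,G,\,H)$ be as in \eqref{eqn:FGH}. Take a maximal
chain of invariant pairs. In bases adapted to the chain, $F$, $G$, and $H$
are block upper triangular, and the diagonal triples
$(F_{b},\,G_{b},\,H_{b})$ are simple. Let $N_{b}$ and $\ell_{b}$ be their
state and output dimensions, either of which may be zero. Equation
\eqref{eqn:loop} is block triangular as well, so each diagonal triple
synchronizes every family of strength at least $\delta$. If
$N_{b},\,\ell_{b}\geq1$, Lemma~\ref{lem:simple} applies. If $\ell_{b}=0$,
the block is not coupled and $F_{b}$ is Hurwitz.

Let $W\in\Real^{\ell\times q}$ read off the output coordinates of the
blocks with $N_{b}\geq1$. Let the columns of $W'\in\Real^{q\times\ell}$ be
the corresponding basis vectors. We have $\ell\geq1$, since $F$ is not
Hurwitz by (A2). The triple $(F,\,GW',\,WH)$ is block triangular, and its
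diagonal triples are those with $N_{b}\geq1$. Hence $WHGW'=WCBD_{c}W'$ is
nonsingular, which gives $\rank WCB=\ell$. For the same reason
\begin{equation}\label{eqn:big}
\begin{bmatrix}sI-F&GW'\\-WH&0\end{bmatrix}
\end{equation}
is nonsingular whenever $\re s\geq0$.

Fix such an $s$. If $Ax=sx$ and $WCx=0$, then $(x,\,0,\,0)$ is in the
kernel of \eqref{eqn:big}, so $x=0$. This is detectability. Since
\eqref{eqn:big} is onto, every vector of $\Complex^{\ell}$ equals $WCx$ for
some $\xi=(x,\,w)$ with $(sI-F)\xi\in\im G$. By \eqref{eqn:FGH} such an $x$
satisfies $(sI-A)x\in\im B$. This is \eqref{eqn:onto}.
\end{proof}

In the two settings of \cite{tuna08} no dynamics are needed.

\begin{corollary}\label{cor:lqr}
Let $P=P^{T}>0$ solve $A^{T}P+PA+I_{n}-PBB^{T}P=0$. There is a $\kappa$,
depending only on $(A,\,B)$, such that for all $\delta>0$ and
$k\geq\kappa/\delta$ each of the following synchronizes every family of
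strength at least $\delta$:
\begin{enumerate}
\item[(a)] the law $u_{i}=kB^{T}Pz_{i}$ for $\dot x_{i}=Ax_{i}+Bu_{i}$,
$y_{i}=x_{i}$;
\item[(b)] the law $u_{i}=kPBz_{i}$ for $\dot x_{i}=A^{T}x_{i}+u_{i}$,
$y_{i}=B^{T}x_{i}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The closed loops depend on $B$ only through $BB^{T}$, so we may assume that
$B$ has full column rank. Then $B^{T}PB>0$. If $(sI-A)x+Bu=0$ and
$B^{T}Px=0$, the Riccati equation gives $2\re(s)\,x^{H}Px=-x^{H}x$. For
$\re s\geq0$ this forces $x=0$ and $u=0$. So Lemma~\ref{lem:high} applies
to $(A,\,B,\,B^{T}P)$ and to its transpose $(A^{T},\,PB,\,B^{T})$.
\end{proof}

Unless $r=\mu$, the search for $W$ reduces to a rank test.

\begin{corollary}\label{cor:rank}
The conditions of Theorem~\ref{thm:main} imply $\rho\geq\mu$. If $r>\mu$,
they are equivalent to $\rho\geq\mu$, and when they hold almost every
$W\in\Real^{\mu\times q}$ satisfies (ii).
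\end{corollary}

\begin{proof}
Detectability gives $\ell\geq\mu$, and \eqref{eqn:onto} gives
$\rho\geq\ell$.

Conversely, let $\rho\geq\mu$ and $r>\mu$, and consider complex
$W\in\Complex^{\mu\times q}$. Detectability requires $W$ to be injective on
the finitely many nonzero spaces $C\ker(sI-A)$, $\re s\geq0$, which have
dimension at most $\mu$. At $\infty$ and at the finitely many points of
$\Cp$ with $\rho(s)<r$, \eqref{eqn:onto} concerns a space of dimension at
least $\mu$. Each of these requirements fails only on a proper algebraic
set of matrices $W$.

Now let $s$ range over the cofinite subset of $\Complex$ on which
$[sI-A\ \ B]$ is onto and $\dim\Y(s)=r$. For each such $s$, the matrices
with $\dim W\Y(s)<\mu$ form a variety of codimension $r-\mu+1\geq2$. By
\eqref{eqn:rank} the offending pairs $(s,\,W)$ form a constructible set,
whose dimension is therefore at most $\mu q-1$. Its projection lies in a
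proper algebraic set of matrices. Finally, the real points of a proper
algebraic set have measure zero.
\end{proof}

The case $r=\mu$ contains the static output feedback problem, so no equally
simple test should be expected there. Take a stabilizable and detectable
$(A_{0},\,B_{0},\,C_{0})$ with $m$ inputs, and a number $a>0$ that is not
an eigenvalue of $A_{0}$. Form the system
\[
\dot\eta=A_{0}\eta+B_{0}v\,,\qquad\dot v=av+u\,,\qquad y=(v,\,C_{0}\eta)\,.
\]
Condition (ii) forces $\ell=m$ and $W=[W_{1}\ \ W_{2}]$ with $W_{1}$
nonsingular. It then says that $A_{0}-B_{0}W_{1}^{-1}W_{2}C_{0}$ is Hurwitz.

\section{Fixed networks}\label{sec:fixed}

A constant coupling matrix commutes with every LTI filter, and this gives
the protocol more freedom. We treat directed networks ($\nu=1$) and
symmetric networks ($\nu=2$) together. Their nonzero eigenvalues $-\lambda$
have $\lambda$ in
\[
\Omega_{1}:=\{\lambda\in\Complex:\re\lambda\geq\delta\}
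\qquad\text{and}\qquad\Omega_{2}:=[\delta,\,\infty)
\]
respectively. For a protocol, with $F$ of size $N$, define
\[
\chi(s,\,\lambda):=(s+1)^{-N}\det(sI-F+\lambda GH)\,.
\]
Then $F-\lambda GH$ is Hurwitz iff $\chi(\cdot,\,\lambda)$ has no zero in
$\Cp$. By (S2) we may take $\psi_{i}=1$ for $i>\mu$. Put
\[
g_{k}:=\varphi_{1}\cdots\varphi_{k}\,\psi_{k+1}\cdots\psi_{r}
\quad(0\leq k\leq r)\,,\qquad g_{k}:=0\quad(k>r)\,.
\]

\begin{lemma}\label{lem:poly}
For every protocol, $\chi=\sum_{k}a_{k}\lambda^{k}$ with
$a_{k}\in g_{k}\Ring$. Conversely, let $a_{k}\in g_{k}\Ring$ for
$0\leq k\leq\mu$, and let $\sum_{k}a_{k}\lambda^{k}$ be a unit for some real
$\lambda$. Then some protocol has $\chi=\sum_{k}a_{k}\lambda^{k}$, up to a
unit that does not depend on $\lambda$.
\end{lemma}

\begin{proof}
Let a protocol of order $n_{c}$ have transfer matrix $K$. Put
$\Delta:=\det(sI-A)/(s+1)^{n}$ and
$\Delta_{c}:=\det(sI-A_{c})/(s+1)^{n_{c}}$. Then
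\begin{equation}\label{eqn:chi}
\chi=\Delta\,\Delta_{c}\,\det(I+\lambda TK)\,.
\end{equation}
By the Cauchy--Binet formula, $a_{k}$ is a sum of terms
$(\Delta\,t)(\Delta_{c}\,t')$, where $t$ and $t'$ are minors of order $k$
of $T$ and $K$. The function $\Delta_{c}t'$ is proper, and
$\det(sI-A_{c})\,t'$ is a polynomial, being a bordered determinant. So
$\Delta_{c}t'\in\Ring$. The minor $t$ is a combination over $\Ring$ of
minors of $\Lambda$. By (S1) and the two divisibility chains,
$\Delta\,t\in g_{k}\Ring$.

For the converse write $a_{k}=g_{k}h_{k}$. Since $g_{k}(\infty)=0$ for
$k\geq1$, we have $h_{0}(\infty)\neq0$. Write
$\Lambda=\Lambda_{d}^{-1}\Lambda_{n}$, where
$\Lambda_{d}=\diag(\psi_{1},\,\ldots,\,\psi_{\mu},\,1,\,\ldots,\,1)$ is
$q\times q$. Let $X_{d}:=\diag(h_{0},\,1,\,\ldots,\,1)$ be $q\times q$. Let
$X_{n}$ be the $m\times q$ matrix that vanishes outside its leading
$\mu\times\mu$ block, which is
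\[
\begin{bmatrix}
h_{1}&\cdots&h_{\mu-1}&h_{\mu}\\
-1&&&0\\
&\ddots&&\vdots\\
&&-1&0
\end{bmatrix}.
\]
The leading block of $\Lambda_{d}X_{d}+\lambda\Lambda_{n}X_{n}$ has first
row
$(\psi_{1}h_{0}+\lambda\varphi_{1}h_{1},\ \lambda\varphi_{1}h_{2},\,\ldots,\,
\lambda\varphi_{1}h_{\mu})$. Its row $i\geq2$ has $-\lambda\varphi_{i}$ in
column $i-1$ and $\psi_{i}$ in column $i$. The cofactor of entry $(1,\,k)$
is thus
$\lambda^{k-1}\varphi_{2}\cdots\varphi_{k}\psi_{k+1}\cdots\psi_{\mu}$, and
\begin{equation}\label{eqn:companion}
\det(\Lambda_{d}X_{d}+\lambda\Lambda_{n}X_{n})
=\sum_{k=0}^{\mu}g_{k}h_{k}\lambda^{k}\,.
\end{equation}
Let $K:=(V^{-1}X_{n})(UX_{d})^{-1}$, which is proper. This factorization is
coprime, because \eqref{eqn:companion} is a unit for some real $\lambda$.
For a minimal realization of $K$, (S1) shows that $\Delta_{c}$ equals
$\det X_{d}$ and $\Delta$ equals $\det\Lambda_{d}$, up to units. Moreover
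\[
I+\lambda TK=U\Lambda_{d}^{-1}(\Lambda_{d}X_{d}+\lambda\Lambda_{n}X_{n})
X_{d}^{-1}U^{-1}\,.
\]
The claim follows from \eqref{eqn:chi} and \eqref{eqn:companion}.
\end{proof}

We shall build $\chi$ out of factors of first degree in $\lambda$.

\begin{lemma}\label{lem:scalar}
Let $\nu\in\{1,\,2\}$ and $\psi\in\Ring$. Let $Z$ be a finite subset of the
boundary of $\Cp$ that contains $\infty$, is closed under conjugation, and
contains no zero of $\psi$. There exist $\alpha\in\psi\Ring$ and
$\beta\in\Ring$ such that $\ord_{s}\beta=\nu$ on $Z$ and
$\alpha+\lambda\beta$ has no zero in $\Cp$ for any
$\lambda\in\Omega_{\nu}$.
\end{lemma}

\begin{proof}
Let
\[
f(s):=s+\sum_{\zeta\in Z\setminus\{\infty\}}\frac{1}{s-\zeta}+h(s)\,.
\]
Here $h$ is a real polynomial in $1/(s+1)$, chosen by Hermite interpolation
so that $h=1$ on $Z$ and $f$ vanishes at the zeros of $\psi$ in $\Cp$ with
at least their multiplicities. On $\Cp\setminus Z$ we have
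$\re f\geq\re h$. Thus $\re f>0$ near $Z$, while $|f|<M$ on the rest of
$\Cp$ for some $M$. So $f$ takes no value $w$ with $\re w\leq0$ and
$|w|\geq M$.

Let $\beta_{0}\in\Ring$ have simple zeros on $Z$ and no others in $\Cp$.
Put $\beta:=\beta_{0}^{\nu}$ and $\alpha:=\delta(\beta_{0}f/M)^{\nu}$. On
$Z$ we have $\beta=0$ and $\alpha\neq0$. A zero of $\alpha+\lambda\beta$
elsewhere would give $(f/M)^{\nu}=-\lambda/\delta$. For
$\lambda\in\Omega_{\nu}$ this makes $f$ one of the excluded values.
\end{proof}

Let $\sigma_{i}(s):=\ord_{s}(\varphi_{i}/\psi_{i})$. These integers are
nondecreasing in $i$, and exactly the first $\mu(s)$ of them are negative.
Put $\nu(s):=\nu$ on the boundary of $\Cp$ and $\nu(s):=0$ in its interior.
The next result settles (O2).

\begin{theorem}\label{thm:fixed}
Assume (A1) and (A2), and let $\delta>0$. For $\nu=1$ the following are
equivalent.
\begin{enumerate}
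\item[(i)] One protocol synchronizes every fixed connected $\Gamma$ with
$-\re\lambda_{2}(\Gamma)\geq\delta$.
\item[(ii)] One protocol synchronizes every such $\Gamma$ with $p=3$.
\item[(iii)] For all $s\in\Cp$,
\begin{equation}\label{eqn:average}
\sum_{i=\mu(s)+1}^{\mu}\sigma_{i}(s)\leq\nu(s)\,\big(\mu-\mu(s)\big)\,.
\end{equation}
\end{enumerate}
If only symmetric $\Gamma$ are considered, the same equivalence holds with
$\nu=2$ and with $p=2$ in (ii).
\end{theorem}

For $\re s>0$, \eqref{eqn:average} says that $\rho(s)\geq\mu$. For $\nu=1$
and $s=\infty$ it says that $\rank CB\geq\mu$. On the imaginary axis it
limits only an average of the orders of the zeros.

\medskip
\begin{proof}
Since $\sigma_{i}(s)$ is nondecreasing in $i$, an inequality
\begin{equation}\label{eqn:partial}
\sum_{i=\mu(s)+1}^{k}\sigma_{i}(s)\leq\nu(s)\,\big(k-\mu(s)\big)
\end{equation}
that holds for one $k\leq r$ holds for all smaller $k\geq\mu(s)$. Its left
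side equals $\ord_{s}g_{k}$. Note also that $g_{k}(s)=0$ for $k<\mu(s)$.

(iii)$\Rightarrow$(i). For $i=1,\,\ldots,\,\mu$ let $Z_{i}$ be the set of
zeros of $\varphi_{\mu}$ in $\Cp$ at which $\psi_{i}\neq0$. By
\eqref{eqn:average} it lies on the boundary, and it contains $\infty$.
Apply Lemma~\ref{lem:scalar} to $\psi_{i}$ and $Z_{i}$, and write
\[
\prod_{i=1}^{\mu}(\alpha_{i}+\lambda\beta_{i})
=\sum_{k=0}^{\mu}a_{k}\lambda^{k}\,,\qquad
a_{k}=\sum_{|J|=k}\ \prod_{i\in J}\beta_{i}\prod_{i\notin J}\alpha_{i}\,.
\]
This product has no zero in $\Cp\times\Omega_{\nu}$. By
Lemma~\ref{lem:poly} it suffices to show that each term of $a_{k}$ has
order at least $\ord_{s}g_{k}$ at each $s\in\Cp$.

Let $k\leq\mu(s)$. Then
$\ord_{s}g_{k}=\ord_{s}(\psi_{k+1}\cdots\psi_{\mu})$, and
$\psi_{k+1}\cdots\psi_{\mu}$ divides any product of $\mu-k$ of the
$\alpha_{i}$. Let $k>\mu(s)$. If $\varphi_{\mu}(s)\neq0$, then
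$\ord_{s}g_{k}=0$. Otherwise $s\in Z_{i}$ for all $i>\mu(s)$, and $J$
contains at least $k-\mu(s)$ such indices. The term then has order at least
$\nu(k-\mu(s))$, which is enough by \eqref{eqn:partial}.

(i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii). Symmetric networks of two systems realize every
$\lambda\geq\delta$. Circulant networks of three systems with weights
$\gamma,\,\gamma'\geq0$ have
$\lambda=\frac32(\gamma+\gamma')\pm\jj\frac{\sqrt3}{2}(\gamma-\gamma')$.
Hence $\chi(\cdot,\,Re^{\jj\theta})$ has no zero in $\Cp$ for all large
$R$, where $\theta=0$ if $\nu=2$ and $|\theta|\leq\pi/6$ if $\nu=1$.

Write $\chi=\sum_{k\leq d}a_{k}\lambda^{k}$ with $a_{d}\not\equiv0$. By
Lemma~\ref{lem:poly}, $d\leq r$. Fix $s_{0}\in\Cp$. Some coefficient $a_{k}$
is nonzero at $s_{0}$, and then $k\geq\mu(s_{0})$ because $g_{k}$ divides
$a_{k}$. As $s_{0}$ is arbitrary, $d\geq\mu$.

Use the local coordinate $\eta=s-s_{0}$, or $\eta=1/s$ if $s_{0}=\infty$.
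We claim that the $d$ roots $\lambda$ of $\chi$ are
$O(|\eta|^{-\nu(s_{0})})$ as $\eta\to0$. By Puiseux's theorem an unbounded
branch of roots can be parametrized, for all small $\tau\neq0$, as
\[
\lambda=\tau^{-a}\,,\qquad\eta=\tau^{b}f(\tau)\,,
\]
with integers $a,\,b\geq1$, $f$ holomorphic, and $f(0)\neq0$. It grows like
$|\eta|^{-a/b}$. If $s_{0}$ is an interior point, small positive values of
$\tau$ give forbidden zeros of $\chi$, so there is no such branch.

Let $s_{0}$ be a boundary point. Each of the $a$ values of $\tau$ with
$\tau^{-a}=Re^{\jj\theta}$ must give $\re\eta<0$. As $R\to\infty$ the
directions $\eta/|\eta|$ tend to
\[
\frac{f(0)}{|f(0)|}\,e^{\jj b(2\pi l-\theta)/a}\,,\qquad
l=0,\,\ldots,\,a-1\,.
\]
These are $a':=a/\gcd(a,\,b)$ equally spaced points of the unit circle, all
with nonpositive real part. If $a'\geq2$ they sum to zero, so they are all
imaginary and $a'=2$. That cannot persist over an interval of values of
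$\theta$. Therefore $a/b\leq a'\leq\nu$, which proves the claim.

Up to sign, $a_{k}/a_{d}$ is the elementary symmetric function of degree
$d-k$ of the roots. Since $a_{k}(s_{0})\neq0$, the claim gives
\[
\ord_{s_{0}}g_{d}\leq\ord_{s_{0}}a_{d}\leq\nu(s_{0})(d-k)
\leq\nu(s_{0})\big(d-\mu(s_{0})\big)\,.
\]
This is \eqref{eqn:partial} with $d$ in place of $k$. As $d\geq\mu$,
\eqref{eqn:average} follows.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:fixed} describe different classes of
systems. Take a minimal realization of
\[
T(s)=\frac{1}{(s-1)^{3}}\begin{bmatrix}s^{2}-4\\ s\end{bmatrix}
\quad\text{and the protocol}\quad
K(s)=\frac{14}{\delta}\begin{bmatrix}\dfrac{s-2}{s+2}&\ 8\end{bmatrix}.
\]
Then $\det(sI-F+\lambda GH)=(s+2)\big[(s-1)^{3}+14\lambda\delta^{-1}(s+2)^{2}\big]$.
With $w=s+2$ and $\re s\geq0$,
\[
\re\frac{(s-1)^{3}}{(s+2)^{2}}
=\re\Big(w-9+\frac{27}{w}-\frac{27}{w^{2}}\Big)\geq2-9-\frac{27}{4}>-14\,.
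\]
So this protocol synchronizes every fixed network of strength at least
$\delta$. In Theorem~\ref{thm:main}, on the other hand, $W$ would have to
be a row $[W_{1}\ \ W_{2}]$ with $W_{1}\neq0$. The zero polynomial
$W_{1}(s^{2}-4)+W_{2}s$ then has a positive root. Hence no protocol, of any
order, attains (O1) for this system.

The averaging in \eqref{eqn:average} has an effect of its own. The system
$1/s^{3}$ fails the test for symmetric networks. The system
$\diag(1/s,\,1/s^{3})$ contains it as a decoupled part and yet passes,
because $\mu=2$ and $1+3\leq2\cdot2$.

\section{Exchange of signals}\label{sec:signals}

Suppose now that protocol $i$ also emits $v_{i}=Ew_{i}\in\Real^{c}$ and
receives $\sum_{j}\gamma_{ij}(v_{j}-v_{i})$. The received vector is
appended to $z_{i}$ in \eqref{eqn:protocol}. We call this a {\em protocol
with $c$ signals}; it is the type of exchange used in
\cite{scardovi09,li10}. The closed loop is again
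\eqref{eqn:loop}--\eqref{eqn:FGH}, now with $H=\diag(C,\,E)$.

\begin{theorem}\label{thm:signals}
Assume (A1) and (A2), and let $\delta>0$.
\begin{enumerate}
\item[(a)] If the conditions of Theorem~\ref{thm:main} fail, the least
number of signals with which (O1) can be attained is
$\max\{1,\,\mu-\rho\}$.
\item[(b)] Objective (O2) can be attained with $c$ signals iff the
augmented system $\big(\diag(A,\,-I_{c}),\,\diag(B,\,I_{c}),\,
\diag(C,\,I_{c})\big)$ satisfies \eqref{eqn:average} with $\nu=1$. If
$\rho(\jj\omega)=r$ for all real $\omega$, the least such $c$ is
$\max\{0,\,\mu-\rho\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The augmented system has the same $\mu(s)$ as the original one, while
$\rho(s)$ and $r$ are larger by $c$. An ordinary protocol for it is a
protocol with $c$ signals for the original system, once the $c$ added
states are counted as protocol states.

(a) Let $c=\max\{1,\,\mu-\rho\}$. Then $\rho+c\geq\mu$ and $r+c>\mu$, so
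Corollary~\ref{cor:rank} applies to the augmented system. Conversely, let a
protocol with $c$ signals attain (O1). Then $c\geq1$ by
Theorem~\ref{thm:main}. Repeat the second half of the proof of that theorem
with $H=\diag(C,\,E)$. It yields $W\in\Real^{\ell\times(q+c)}$ such that
$WHGW'$ is nonsingular, and so is \eqref{eqn:big} for $\re s\geq0$. As
there, $WH$ is injective on $\ker(sI-A)\times\{0\}$ for $\re s\geq0$, and
$W(\Y(s)\times\Complex^{c})=\Complex^{\ell}$ on $\Cp$. Thus
$\mu\leq\ell\leq\rho+c$.

(b) Given a protocol with $c$ signals, drive the added states
$\dot v_{i}=-v_{i}+\tilde u_{i}$ by $\tilde u_{i}=Ew_{i}+E\dot w_{i}$. This
input is a linear function of $w_{i}$ and the measurements, so we obtain an
ordinary protocol for the augmented system. The error $e_{i}=v_{i}-Ew_{i}$
obeys $\dot e_{i}=-e_{i}$. Hence the new matrix $F-\lambda GH$ is similar to
a block triangular one, whose diagonal blocks are the old matrix and
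$-I_{c}$. The first assertion now follows from Theorem~\ref{thm:fixed}. If
$\rho(\jj\omega)=r$ for all $\omega$, then \eqref{eqn:average} holds on the
imaginary axis for every $c$. At the other points of $\Cp$ it reads
$\rho(s)+c\geq\mu$.
\end{proof}

\section{Conclusion}

We have characterized the output-coupled linear systems for which a single
LTI protocol synchronizes all networks of a given minimal strength, both
when the networks are fixed and when they vary arbitrarily within a bounded
family. In each case the rank of the system in the right half plane must be
at least the largest geometric multiplicity of its unstable eigenvalues,
and each exchanged signal adds one to that rank. Time-varying networks
further demand that the outputs be combined by a constant matrix and that
the combination have no imaginary zeros. The LQR gain meets these demands.

Our negative results concern identical finite-dimensional LTI protocols
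only. Our positive results give gains that do not depend on the size of the
network, but the transients may depend on it. Families that contain a
disconnected matrix have strength zero, so networks that are only jointly
connected are not covered.

\appendix
\section{Proof of a fact}

\begin{fact}
A finite family of connected coupling matrices has positive strength.
\end{fact}

\begin{proof}
Let $b$ bound all $|\gamma_{ii}|$. The transition matrix $\Phi$ over a unit
interval is stochastic. Since $\Gamma(t)+bI$ is nonnegative, the
Peano--Baker series gives
$\Phi\geq e^{-b}\big(I+\int(\Gamma(t)+bI)\,dt\big)$ entrywise. Some member
of $\G$ is active for a time of at least $1/|\G|$. So there is a
$\theta\in(0,\,1)$, depending only on $\G$, such that the entries of $\Phi$
on the diagonal and on the arcs of that member are at least $\theta$.

Consider the product of the transition matrices of $p-1$ consecutive unit
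intervals. From each of two nodes, follow the entries that are at least
$\theta$ through the factors, from left to right. The two sets of reached
nodes never shrink. While they are disjoint, one of them misses a node that
is reachable from everywhere in the next graph, so an arc leaves that set
and it grows. After $p-1$ factors the sets must therefore meet. Thus any two
rows of the product have entries of at least $\theta^{p-1}$ in a common
column. Consequently $\osc v$ is multiplied by at most $1-\theta^{p-1}$ over
each interval of length $p-1$, and it never increases.
\end{proof}

\begin{thebibliography}{99}

\bibitem{chen26}
Y.~Chen, T.~Liu, and J.~Huang.
\newblock Leader-following consensus over jointly connected switching
networks is achievable for exponentially unstable linear systems.
\newblock {\tt arXiv:2602.07975}, 2026.

\bibitem{fax04}
J.A. Fax and R.M. Murray.
\newblock Information flow and cooperative control of vehicle formations.
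\newblock {\em IEEE Transactions on Automatic Control}, 49:1465--1476, 2004.

\bibitem{kailath80}
T.~Kailath.
\newblock {\em Linear Systems}.
\newblock Prentice-Hall, 1980.

\bibitem{khargonekar85}
P.P. Khargonekar and A.~Tannenbaum.
\newblock Non-Euclidian metrics and the robust stabilization of systems
with parameter uncertainty.
\newblock {\em IEEE Transactions on Automatic Control}, 30:1005--1013, 1985.

\bibitem{li10}
Z.~Li, Z.~Duan, G.~Chen, and L.~Huang.
\newblock Consensus of multiagent systems and synchronization of complex
networks: a unified viewpoint.
\newblock {\em IEEE Transactions on Circuits and Systems-I}, 57:213--224,
2010.

\bibitem{li15}
Z.~Li, G.~Wen, Z.~Duan, and W.~Ren.
\newblock Designing fully distributed consensus protocols for linear
multi-agent systems with directed graphs.
\newblock {\em IEEE Transactions on Automatic Control}, 60:1152--1157, 2015.

\bibitem{maeda86}
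H.~Maeda and M.~Vidyasagar.
\newblock Infinite gain margin problem in multivariable feedback systems.
\newblock {\em Automatica}, 22:131--133, 1986.

\bibitem{moreau04}
L.~Moreau.
\newblock Stability of continuous-time distributed consensus algorithms.
\newblock {\tt arXiv:math/0409010}, 2004.

\bibitem{rota60}
G.-C. Rota and W.G. Strang.
\newblock A note on the joint spectral radius.
\newblock {\em Indagationes Mathematicae}, 22:379--381, 1960.

\bibitem{saberi88}
A.~Saberi and P.~Sannuti.
\newblock Squaring down by static and dynamic compensators.
\newblock {\em IEEE Transactions on Automatic Control}, 33:358--365, 1988.

\bibitem{scardovi09}
L.~Scardovi and R.~Sepulchre.
\newblock Synchronization in networks of identical linear systems.
\newblock {\em Automatica}, 45:2557--2562, 2009.

\bibitem{seo09}
J.H. Seo, H.~Shim, and J.~Back.
\newblock Consensus of high-order linear systems using dynamic output
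feedback compensator: low gain approach.
\newblock {\em Automatica}, 45:2659--2664, 2009.

\bibitem{stoorvogel26}
A.A. Stoorvogel, A.~Saberi, and D.~Nojavanzadeh.
\newblock Scale-free $\delta$-level coherent output synchronization of
multi-agent systems with adaptive protocols and bounded disturbances.
\newblock {\tt arXiv:2602.10523}, 2026.

\bibitem{stoorvogel17}
A.A. Stoorvogel, A.~Saberi, and M.~Zhang.
\newblock Solvability conditions and design for state synchronization of
multi-agent systems.
\newblock {\em Automatica}, 84:43--47, 2017.

\bibitem{tannenbaum86}
A.~Tannenbaum.
\newblock On the multivariable gain margin problem.
\newblock {\em Automatica}, 22:381--383, 1986.

\bibitem{tuna08}
S.E. Tuna.
\newblock LQR-based coupling gain for synchronization of linear systems.
\newblock {\tt arXiv:0801.3390}, 2008.

\bibitem{valcher17}
M.E. Valcher and I.~Zorzan.
\newblock On the consensus of homogeneous multi-agent systems with
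arbitrarily switching topology.
\newblock {\em Automatica}, 84:79--85, 2017.

\bibitem{vidyasagar85}
M.~Vidyasagar.
\newblock {\em Control System Synthesis: A Factorization Approach}.
\newblock MIT Press, 1985.

\bibitem{xia15}
T.~Xia and L.~Scardovi.
\newblock Output-feedback synchronizability of linear time-invariant
systems.
\newblock {\tt arXiv:1512.01910}, 2015.

\end{thebibliography}
\end{document}
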